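# Locally Private Linear Mixture MDPs with Two Actions: A $T^{3/4}$ Phase and a $d^{5/4}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao, He and Gu studied linear mixture Markov decision processes (MDPs) with adversarial initial states under local differential privacy (LDP). For a fixed horizon, their upper bound on the regret is $\tilde O(d^{5/4}T^{3/4}/\sqrt\varepsilon)$ and their lower bound is $\Omega(d\sqrt T/\varepsilon)$. Here $d$ is the feature dimension, $T$ is the number of steps and $\varepsilon\le1$ is the privacy level. We show that neither bound is tight. For a fixed horizon, a fixed number of actions and adaptively chosen initial states, the minimax regret is
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{d/\varepsilon}\;T^{3/4},\ d^{5/4}\sqrt T/\varepsilon\Big\}\Big).$$
Thus no private algorithm avoids $T^{3/4}$ growth while $d^2\le\varepsilon^2T\le d^3$, and every $\sqrt T$ guarantee must pay $d^{5/4}$. The lower bound needs only two actions and holds for every horizon $H\ge2$. The extra factor $d^{1/4}$ is the square root of the norm bound on the parameter, a quantity that costs only a logarithm without privacy.

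## 1 Introduction

A reinforcement learning (RL) system that serves people learns from their trajectories, which are often sensitive. Under local differential privacy, each user randomizes the trajectory before anything reaches the server. The basic statistical question is how much regret this adds, particularly when the state space is so large that function approximation is needed.

Liao, He and Gu (2021) raised this question for linear mixture MDPs. In their model the transition kernel is linear in a parameter of norm at most $\sqrt d$, and an adversary selects the initial states. With horizon $H$, they gave an upper bound $\tilde O(d^{5/4}H^{7/4}T^{3/4}/\sqrt\varepsilon)$ and, for $\varepsilon\le1$, a lower bound $\Omega(dH\sqrt T/\varepsilon)$. They left open which bound is loose, and conjectured that the gap reflects a real difference from tabular MDPs.

Since then, $\sqrt T$ regret has been attained for locally private linear contextual bandits (Li et al., 2024; Chen and Rakhlin, 2025). One might therefore suspect that both unusual exponents, $3/4$ and $5/4$, are artifacts of one algorithm. This leads to the following question:

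> *Is either the factor $T^{3/4}$ or the factor $d^{5/4}$ forced on every locally private algorithm?*

We show that each is forced, in a different range of $T$. Our contributions are the following.

- We prove that every LDP algorithm has regret
$$\tilde\Omega\big(\min\{T,\ \sqrt{d/\varepsilon}\,H^{3/4}T^{3/4},\ d^{5/4}H^{3/2}\sqrt T/\varepsilon\}\big)$$
on some linear mixture MDP with two actions. The earlier lower bound is linear in $d$ and uses $2^{d-1}$ actions.
- We give an $\varepsilon$-LDP algorithm that matches this bound up to logarithmic factors when the horizon and the number of actions are fixed. The number of states is arbitrary.
- We track a general norm bound $B\le\sqrt d$ and find the large-$T$ rate $\tilde\Theta(d\sqrt{BT}/\varepsilon)$. The extra factor therefore disappears under the unit-ball normalization common in the bandit literature.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. An unmarked norm is the Euclidean or operator norm, and $e_i$ is a standard basis vector. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in nats. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $\log(dT)$. Symbols introduced inside an appendix are local to it.

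## 2 Related Work

**RL with Linear Function Approximation.** Linear mixture MDPs and value-targeted regression were developed by Jia et al. (2020) and Ayoub et al. (2020). Without privacy the minimax regret is $\tilde\Theta(dH\sqrt T)$ for large $T$ and $d\ge H$ (Zhou, Gu and Szepesvári, 2021).

The construction closest to ours is that of Jin (2026) for non-private linear bandits. There, menus depend on the unknown parameter and are recentered at the current posterior, and extra disclosures keep that posterior Gaussian. This forces regret $\Omega(A^{1/4}\sqrt{dT})$ with $A\le d$ arms, so adaptivity costs only a constant with two arms. We also recenter and disclose, but must handle the arbitrary posteriors that private reports produce.

**Differentially Private Bandits.** Zheng et al. (2020) obtained $T^{3/4}$ regret for LDP linear contextual bandits and conjectured that it is optimal. Li et al. (2024) attained $\sqrt T$ regret for stochastic contexts and fixed dimension. For parameters in the unit ball, Chen and Rakhlin (2025) proved an $\tilde O(d^{3/2}\sqrt T/\varepsilon)$ bound. Chen et al. (2025) gave an efficient algorithm for stochastic contexts, as well as dimension-free rates. To our knowledge, the published $\sqrt T$ lower bounds in this line are at most linear in $d$.

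**Differentially Private RL.** Tabular LDP regret was studied by Garcelon et al. (2021), Qiao and Wang (2023) and Richard (2026). X. Zhou (2022) studied linear mixture MDPs under joint privacy and discussed the local model. We know of no published improvement to the lower bound of Liao et al.

## 3 Preliminaries

### 3.1 Markov Decision Processes

An episodic MDP has a finite state space $\mathcal S$, an action set of size $A\ge2$ and horizon $H\ge2$. The rewards $r_h(s,a)\in[0,1]$ are known and the kernels $P_h$ are unknown. We write $V_h^\pi$ and $V_h^*$ for the value of a policy $\pi$ and the optimal value. Over $K\ge2$ episodes, with $T=KH$,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$

**Definition 3.1.** Let $1\le B\le\sqrt d$. The MDP is a *$B$-bounded linear mixture MDP* if $P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h^*\rangle$ for a known map $\phi$ into $\mathbb R^d$, where $\|\theta_h^*\|\le B$ and
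$$\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$$
has norm at most $1$ for every $V:\mathcal S\to[0,1]$.

The case $B=\sqrt d$ is the model of Liao et al. Throughout, we set
$$\zeta=B/\sqrt d,\qquad \omega=dH/(\varepsilon\sqrt K).$$

### 3.2 Local Differential Privacy

In episode $k$ the server sends a new user a *request*, which consists of a policy $\pi_k$ and a randomizer $\mathcal M_k$. The policy may be randomized and history dependent. The user runs it from $s_1^k$, obtains a trajectory $\tau$, and returns one *report* drawn from $\mathcal M_k(\cdot|\tau)$.

The *transcript* consists of all earlier requests and reports. The server draws each request from a law determined by the transcript. The adversary chooses $s_1^k$ using the MDP, the transcript and its own coins.

**Definition 3.2.** An algorithm is *$(\varepsilon,\delta)$-LDP* if each randomizer it uses satisfies $\mathcal M(E|\tau)\le e^\varepsilon\mathcal M(E|\tau')+\delta$ for all trajectories $\tau,\tau'$ and events $E$. It is *$\varepsilon$-LDP* if this holds with $\delta=0$.

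We assume $0<\varepsilon\le1$. The algorithm of Liao et al. fits this protocol. Its reports can be read off from consecutive broadcasts, and its analysis places no restriction on how the initial states are chosen.

## 4 Algorithm

In this section and Appendices A and B, rewards are divided by $H$, so that values lie in $[0,1]$. Let $\Theta$ be the compact convex set of all $\theta$ with $\|\theta\|\le B$ for which $\langle\phi(\cdot|s,a),\theta\rangle$ is a probability distribution at every $(s,a)$.

**The randomizer.** For $t\in[-1,1]$ and unit vectors $u,v$, let $\mathsf Q(t,u,v)$ be the law on $d\times d$ orthogonal matrices $O$ with density
$$1+\tfrac{\varepsilon}{3}\,t\,\mathrm{sign}(u^\top Ov)$$
relative to Haar measure. Put $R=3/(\varepsilon\,\mathbb E_{\rm Haar}|O_{11}|)$. The remaining parameters are
$$J=\lceil\tfrac14\log_2K\rceil,\qquad q_j=\frac{4^{-j}}{\sum_{i=0}^J4^{-i}}\quad(0\le j\le J),\qquad p=J+\lceil\log_2(dHK)\rceil,$$
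$$\eta=\frac{\sqrt d}{4pR\sqrt K},\qquad\Gamma=\frac{dHp}{\eta},\qquad\kappa=\sqrt{\frac{\Gamma}{\min\{\zeta K,B\Gamma\}}}.$$

**Planning.** For each stage the server keeps an estimate $\hat\theta_h\in\Theta$ and a matrix $\Lambda_h\succ0$. Let $\hat P_h$ and $\hat V_h$ be the kernels and optimal values of the estimated MDP, and let
$$D_h(s,a)=\hat V_h(s)-r_h(s,a)-\hat P_h\hat V_{h+1}(s,a)\ge0.$$
Start from $W^j_{H+1}=0$ and proceed backward in $h$. The *targets* at stage $h$ are $f_{h,l}=W^l_{h+1}$ for $0\le l<J$, and $f_{h,J}=\hat V_{h+1}$. For $0\le j<J$, set
$$w_h=\sum_{l=0}^J\|\phi_{f_{h,l}}\|_{\Lambda_h^{-1}},\qquad U_h^j=\kappa2^jw_h+\hat P_hW^j_{h+1}-A^{-h}D_h,\qquad W_h^j(s)=\min\{1,\max_aU_h^j(s,a)\}.$$

Call an action *$j$-active* if $U_h^j(s,a)\ge0$, and call every action $J$-active. A greedy action, meaning one with $D_h=0$, is always active. Hence $W_h^j\in[0,1]$. The policy $\pi^j$ draws a uniform action and plays it if it is $j$-active. Otherwise it plays a greedy action.

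**Algorithm 1.** Initialize $\hat\theta_h\in\Theta$ arbitrarily and $\Lambda_h=\zeta^{-2}I$. In each episode, do the following.

1. **Server.** Plan as above. Independently draw $j\sim q$, a uniform $h\in[H]$, a uniform $l\in\{0,\dots,J\}$ and a uniform type in $\{1,2\}$. Put $\beta=2^j$.
2. **User.** Run $\pi^j$. Put $x=\phi_{f_{h,l}}(s_h,a_h)$, $w=\|x\|_{\Lambda_h^{-1}}$ and $u=\Lambda_h^{-1/2}x/w$. If $x=0$, report a Haar matrix $O$. Otherwise report
$$O\sim\begin{cases}\mathsf Q\big(f_{h,l}(s_{h+1})-\langle x,\hat\theta_h\rangle,\ u,\ e_1\big)&\text{for type 1,}\\ \mathsf Q\big(\min\{1,\sqrt d\,w\},\ u,\ u\big)&\text{for type 2.}\end{cases}$$
3. **Server.** For type 1, replace $\hat\theta_h$ by the $\|\cdot\|_{\Lambda_h}$-projection onto $\Theta$ of $\hat\theta_h+\eta\beta R\Lambda_h^{-1/2}Oe_1$. For type 2, set
$$\Lambda_h\leftarrow\Lambda_h^{1/2}(I+X)\Lambda_h^{1/2},\qquad X=\frac{\eta\beta R}{2\sqrt d}(O+O^\top).$$

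Since $\beta\le2K^{1/4}$, we have
$$\|X\|\le\frac{\beta}{4p\sqrt K}\le\frac1{2p},\tag{1}$$
so $\Lambda_h$ stays positive definite.

**Comparison with related algorithms.** Liao et al. perturb unnormalized regression statistics. We first normalize each feature by its width, following Chen et al. (2025); see also He et al. (2022) and X. Zhou (2026). The randomizer is a matrix version of the hemisphere mechanism of Duchi et al. (2018). Random levels of optimism appear in Vaswani et al. (2020). Here level $j$ has probability about $4^{-j}$ and step size proportional to $2^j$, so all levels inject about the same amount of noise.

## 5 Main Results

All proofs are in the appendices.

### 5.1 Privacy Guarantees

**Theorem 5.1.** Algorithm 1 is $\varepsilon$-LDP.

### 5.2 Regret Upper Bound

**Theorem 5.2.** On every $B$-bounded linear mixture MDP and against every adversary, Algorithm 1 satisfies
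$$\mathbb E\,\mathrm{Regret}(K)\le CA^HH\log^3(dT)\cdot\sqrt B\,\min\Big\{\frac{d^{1/4}H^{3/4}T^{3/4}}{\sqrt\varepsilon},\ \frac{dH^{3/2}\sqrt T}{\varepsilon}\Big\}.$$

### 5.3 Regret Lower Bounds

We first describe the idea for $B=\sqrt d$ and constant $H$ and $\varepsilon$. The parameter encodes about $d$ hidden bits. The adversary presents states whose features have constant norm but are almost orthogonal to the learner's current error, so that the two actions differ by a small amount $\gamma$. Up to logarithms, a private report then carries $\gamma^4/d$ nats through the outcome and $1/d^2$ nats through the choice of state.

The learner needs about $d$ nats. The adversary can therefore sustain $\gamma=(d^2/T)^{1/4}$ as long as $\gamma\ge d^{-1/4}$, which gives regret $\sqrt d\,T^{3/4}$. For larger $T$ it keeps $\gamma\approx d^{-1/4}$ and presents such states rarely, which gives $d^{5/4}\sqrt T$. That LDP conceals rare contexts is well known (see Li et al., 2024).

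Two lemmas make this rigorous. The first controls the posterior, which can be far from a product measure. For $z\sim\mu$ on $\{0,1\}^N$, define
$$\Phi(\mu)=2\sum_i\big(\log2-\mathsf H(z_i|z_{-i})\big)-\big(N\log2-\mathsf H(z)\big).$$
Let $\partial_if=f|_{z_i=1}-f|_{z_i=0}$ and $\mathcal E(f)=\sum_i\mathbb E_\mu(\partial_if)^2$. Call $\mu$ *regular* if $\mathrm{Var}_\mu f\le\frac12\mathcal E(f)$ for all $f$. Call a coordinate *balanced* if its mean lies in $[1/3,2/3]$.

**Lemma 5.3.**

(a) At most $18\Phi(\mu)$ coordinates are unbalanced.

(b) If $\mu_Y$ is the posterior after an observation $Y$, then
$$\mathbb E\Phi(\mu_Y)-\Phi(\mu)=2\sum_i\mathsf I(z_i;Y|z_{-i})-\mathsf I(z;Y).$$

(c) Every $\mu$ is a finite mixture $\sum_jt_j\mu_j$ of regular measures with $\sum_jt_j\Phi(\mu_j)\le\Phi(\mu)$.

Part (c) adapts the dual total correlation decrement of Austin (2018); see also Eldan (2020).

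The second lemma produces near-orthogonality without shifting the mean of any bit. It is in the spirit of the threshold constructions of Goldmann et al. (1992) and of moment matching in statistical query lower bounds (Diakonikolas et al., 2017). For an integer $L\ge0$, let $m=3L+9$. Let $v\in\mathbb Z^m$ list $2^0,\dots,2^{L-1}$ three times each, followed by nine copies of $2^L$.

**Lemma 5.4.** Let $\mathbf p\in[1/3,2/3]^m$ and $b=\lfloor\langle v,\mathbf p\rangle\rfloor$. There is a random $u\in\{0,1\}^m$ such that $\sigma=(\langle v,u\rangle-b)/2$ takes only the values $\pm1$, each with probability at least $1/4$, and
$$\mathbb E[u_r|\sigma]=p_r+\mathbf 1\{r>3L\}\,\frac{2(\sigma-\mathbb E\sigma)}{9\cdot2^L}\qquad(r\in[m]).$$

These lemmas yield our main theorem.

**Theorem 5.5.** There are absolute constants $c,d_0$ with the following property. Let $d\ge d_0$, $\log^3d\le B\le\sqrt d$, $H\ge2$ and $0\le\delta\le1/(128K)$. For every $(\varepsilon,\delta)$-LDP algorithm there are a $B$-bounded linear mixture MDP with two actions and an adversary such that
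$$\mathbb E\,\mathrm{Regret}(K)\ge c\,\min\Big\{\frac{BT}{\sqrt d},\ \frac{\sqrt B\,d^{1/4}H^{3/4}T^{3/4}}{\sqrt\varepsilon},\ \frac{\sqrt B\,dH^{3/2}\sqrt T}{\varepsilon\log^{3/2}d}\Big\}.$$

Duplicating an action extends the theorem to every $A\ge2$. Together with Theorem 5.2 and the trivial bound $T$, it determines the minimax rate.

**Corollary 5.6.** Fix $H,A\ge2$, and let $B=\sqrt d$, $d\ge d_0$ and $0\le\delta\le1/(128K)$. Up to logarithmic factors, the minimax expected regret under $(\varepsilon,\delta)$-LDP is as follows.

| Range | Minimax regret |
|---|---|
| $\varepsilon^2T\le d^2$ | $T$ |
| $d^2\le\varepsilon^2T\le d^3$ | $\sqrt{d/\varepsilon}\;T^{3/4}$ |
| $d^3\le\varepsilon^2T$ | $d^{5/4}\sqrt T/\varepsilon$ |

**Remark 5.7.** For fixed $H$, $A$ and $\varepsilon$, the bound $d^{5/4}T^{3/4}$ of Liao et al. improves to $d^{1/2}T^{3/4}$ and to $d^{5/4}T^{1/2}$. In neither expression can either exponent be lowered with the other held fixed. For $\log^3d\le B\le\sqrt d$, our bounds match once $\varepsilon^2T\ge d^3/B^2$. The $T^{3/4}$ phase then occupies $d^3/B^2\le\varepsilon^2T\le d^3$.

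**Remark 5.8.** For $H=2$ the hard instance is a two-armed linear contextual bandit with Bernoulli rewards, features in the unit ball and $\|\theta\|\le B$. Theorem 5.5 therefore applies to that problem too.

## 6 Conclusion and Future Work

For a fixed horizon and number of actions, we determined the minimax regret of locally private linear mixture MDPs up to logarithmic factors. The conjecture of Liao et al. is partly right. Growth like $T^{3/4}$ is unavoidable over a polynomially long range, and a factor $d^{1/4}$ of their gap never disappears. However, the exponent of $T$ eventually drops to $1/2$.

Our bounds differ by a factor $A^HH$, so they do not settle the dependence on the horizon or on the number of actions. The lower bound also uses the adaptivity of the initial states in an essential way. We make no claim that it holds for a fixed initial distribution.

## Appendix A. Proof of the Privacy Guarantee

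*Proof of Theorem 5.1.* Each target takes values in $[0,1]$. Since $\hat\theta_h\in\Theta$, the prediction $\langle x,\hat\theta_h\rangle$ also lies in $[0,1]$. So the first argument of $\mathsf Q$ lies in $[-1,1]$ for every trajectory, and the report has density in $[1-\varepsilon/3,1+\varepsilon/3]$. The ratio of two such densities is at most $1+2\varepsilon/(3-\varepsilon)\le e^\varepsilon$. ∎

## Appendix B. Proofs of Regret Upper Bound

Let $\xi=\langle x,\theta_h^*-\hat\theta_h\rangle$ be the prediction error on the feature selected in an episode. Below, $\sum_k$ runs over episodes and $0/0=0$. Note that $\mathbb E\beta\le2$ and $\mathbb E\beta^2\le J+1\le p$. Lemma D.1 gives $\eta\le1$ and $\Gamma\le21p^2K\omega$.

**Lemma B.1.** We have
$$\mathbb E\sum_k\beta\xi^2/w\le9\Gamma,\qquad\mathbb E\sum_k\beta w\le16\min\{\zeta K,B\Gamma\}.$$

*Proof. Step 1: the errors.* Let $\Psi=\sum_h\|\hat\theta_h-\theta_h^*\|^2_{\Lambda_h}$, which is initially at most $4dH$. Condition on the past, on $(j,h,l)$, and on the trajectory up to $(s_h,a_h)$. The type is still uniform, and
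$$\langle u,\Lambda_h^{1/2}(\hat\theta_h-\theta_h^*)\rangle=-\xi/w.$$

For type 1, Lemma D.1 gives $\mathbb E[ROe_1]=\xi u$. Projection does not increase $\Psi$, so its expected change is at most $-2\eta\beta\xi^2/w+d\beta^2/(16p^2K)$.

For type 2, the same lemma gives
$$\mathbb EX=\eta\beta\min\{w,d^{-1/2}\}\,uu^\top,\tag2$$
so the expected change is at most $\eta\beta\xi^2/w$. Average over the type, sum over episodes and use $\Psi\ge0$. This yields $\mathbb E\sum_k\beta\xi^2/w\le9dH/\eta\le9\Gamma$.

*Step 2: the truncated widths.* We have
$$w\,u^\top\Lambda_hu=\|x\|\sqrt{u^\top\Lambda_hu}\le\sqrt{\operatorname{tr}\Lambda_h}.$$
By (2), one episode increases $\operatorname{tr}\Lambda_h$ by at most $2\eta\sqrt{\operatorname{tr}\Lambda_h}$ in conditional expectation. By Jensen's inequality, it increases $\mathbb E\sqrt{\operatorname{tr}\Lambda_h}$ by at most $\eta$. The final matrices therefore satisfy
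$$\mathbb E\log\det(\zeta^2\Lambda_h)\le2d\log\mathbb E\sqrt{\zeta^2\operatorname{tr}\Lambda_h/d}\le2d\log(1+K)\le2dp.$$
A type 2 update adds $\log\det(I+X)\ge\operatorname{tr}X-d\|X\|^2$ to $\log\det\Lambda_h$. Summing, and using (1) and (2), we get
$$\mathbb E\sum_k\beta\min\{w,d^{-1/2}\}\le\frac2\eta\Big(2dHp+\frac d{16p}\Big)\le6\Gamma.\tag3$$

*Step 3: removing the truncation.* Since $p\ge2$, Taylor's theorem gives $(1+y)^{-p}\le1-py+4p^2y^2$ for $|y|\le1/(2p)$. By Lemma D.2, the matrix $\Lambda_h'$ after a type 2 update satisfies
$$\operatorname{tr}(\Lambda_h')^{-p}\le\operatorname{tr}\big(\Lambda_h^{-p}(I-pX+4p^2X^2)\big).$$
We have $\mathbb EX\succeq0$. So by (1), each episode multiplies $\mathbb E\operatorname{tr}\Lambda_h^{-p}$ by at most $1+(J+1)/(4K)$.

Let $\nu=\max_h\|\Lambda_h^{-1}\|^{1/2}$ at the start of an episode. It follows that
$$\mathbb E(\nu/\zeta)^{2p}\le dHe^{(J+1)/4}\le4^p/K,\qquad\text{and hence}\qquad\mathbb E[\nu\mathbf 1\{\nu>2\zeta\}]\le2\zeta/K.$$
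We have $w\le\nu$, and $\beta$ is independent of $\nu$. So episodes with $w>2\zeta$ contribute at most $4\zeta$ to $\mathbb E\sum_k\beta w$.

In the other episodes, $w\le2\zeta$ and $w\le2B\min\{w,d^{-1/2}\}$. By (3), they contribute at most $\min\{4\zeta K,12B\Gamma\}$. Since $\zeta\le\min\{\zeta K,B\Gamma\}$, the second claim follows. ∎

Now fix an episode, its past and its initial state $s_1$. Define functions of $(s,a)$ by
$$\xi_{h,l}=(P_h-\hat P_h)f_{h,l},\qquad g_h=\sum_l\xi_{h,l}^2\big/\|\phi_{f_{h,l}}\|_{\Lambda_h^{-1}}.$$
For every $y>0$, the AM–GM inequality gives
$$\sum_l|\xi_{h,l}|\le yw_h+\frac{g_h}{4y}.\tag4$$
Let $\mathbb E^j$ denote expectation under $\pi^j$ in the true MDP, and put
$$C_j=2^j\,\mathbb E^j\sum_h(\kappa w_h+g_h/\kappa)(s_h,a_h).$$

**Lemma B.2.** We have $\sum_jq_j\big(V_1^*-V_1^{\pi^j}\big)(s_1)\le K^{-1/2}+5A^H\sum_jq_jC_j$.

*Proof. Step 1: the cost of exploring.* Let $j<J$. Every action played by $\pi^j$ has $U_h^j\ge0$, and a maximizer of $U_h^j$ is played with probability at least $1/A$. Hence $W_h^j(s)\le A\,\mathbb E_{a\sim\pi^j}U_h^j(s,a)$, which can be written as
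$$A^{h-1}W_h^j(s)\le\mathbb E_{a\sim\pi^j}\big[A^h(\kappa2^jw_h-\xi_{h,j})+A^hP_hW^j_{h+1}-D_h\big](s,a).$$
Telescoping along the trajectory gives
$$W_1^j(s_1)+\mathbb E^j\sum_hD_h\le A^H\,\mathbb E^j\sum_h(\kappa2^jw_h+|\xi_{h,j}|).$$
Also, $(\hat V_1-V_1^{\pi^j})(s_1)=\mathbb E^j\sum_h(D_h-\xi_{h,J})$. Applying (4) with $y=\kappa/2$, we obtain
$$W_1^j(s_1)\le2A^HC_j,\qquad(\hat V_1-V_1^{\pi^j})(s_1)\le2A^HC_j.\tag5$$

*Step 2: approximate optimism.* Let $G_h^i(s)=\mathbb E^i[\sum_{h'\ge h}g_{h'}\mid s_h=s]$. We show by backward induction on $h$ that, for all $j<J$,
$$V_h^*-\hat V_h\le W_h^j+\frac{A^{H-h+1}}\kappa\sum_{i=j+1}^J2^{-i}G_h^i.\tag6$$
This is trivial at $h=H+1$, and at any state where $W_h^j(s)=1$.

Otherwise, let $a$ be optimal at $(h,s)$. Let $t\in\{j,\dots,J-1\}$ be the least index for which $a$ is $(t+1)$-active. Then $U_h^t(s,a)\le W_h^j(s)$, because either $t=j$ or $U_h^t(s,a)<0$. Since $\hat P_h$ is a probability kernel, $U_h^i$ and $W_h^i$ are nondecreasing in $i$. Hence $a$ is $i$-active for every $i>t$.

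Apply the induction hypothesis with index $t$, and then (4) with $y=\kappa2^t$. With the right-hand sides evaluated at $(s,a)$,
$$\begin{aligned}(V_h^*-\hat V_h)(s)&=-D_h+\xi_{h,J}+P_h(V_{h+1}^*-\hat V_{h+1})\\&\le-D_h+\xi_{h,J}+\xi_{h,t}+\hat P_hW_{h+1}^t+\frac{A^{H-h}}\kappa\sum_{i>t}2^{-i}P_hG^i_{h+1}\\&\le U_h^t+\frac{A^{H-h}}\kappa\sum_{i>t}2^{-i}\big(g_h+P_hG^i_{h+1}\big).\end{aligned}$$
For $i>t$, the policy $\pi^i$ plays $a$ with probability at least $1/A$. So $(g_h+P_hG_{h+1}^i)(s,a)\le AG_h^i(s)$, which proves (6).

*Step 3: conclusion.* By (5), by (6) with $j=0$, and since $4^{-i}\le\frac43q_i$,
$$(V_1^*-\hat V_1)(s_1)\le2A^H\sum_{i=0}^J4^{-i}C_i\le3A^H\sum_iq_iC_i.$$
For $j<J$, add the second bound in (5). Level $J$ contributes at most $q_J\le K^{-1/2}$. ∎

### B.1 Proof of Theorem 5.2

Since $(h,l)$ is uniform, $\sum_jq_jC_j$ equals $H(J+1)$ times the conditional expectation of $\beta(\kappa w+\xi^2/(\kappa w))$. Sum Lemma B.2 over episodes, apply Lemma B.1 with our choice of $\kappa$, and restore the reward scale. This gives
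$$\mathbb E\,\mathrm{Regret}(K)\le H\sqrt K+125A^HH^2(J+1)\min\{\sqrt{\zeta K\Gamma},\sqrt B\,\Gamma\}.$$
Since $\Gamma\le21p^2K\omega$, the right side is at most $CA^HHp^3\,T\min\{\sqrt{\zeta\omega},\sqrt B\,\omega\}$. Substituting $\zeta$ and $\omega$ proves the theorem. ∎

## Appendix C. Proofs of Regret Lower Bound

### C.1 Proof of Lemma 5.3

(a) The chain rule gives $\mathsf H(z)\ge\sum_i\mathsf H(z_i|z_{-i})$. Therefore
$$\Phi(\mu)\ge\sum_i\big(\log2-\mathsf H(z_i|z_{-i})\big)\ge\sum_i\big(\log2-\mathsf H(z_i)\big).$$
By Pinsker's inequality, each unbalanced coordinate contributes at least $2(1/6)^2=1/18$.

(b) This follows from the definition of mutual information.

(c) The graph of $\Phi$ over the probability simplex is compact, and so is its convex hull. Hence some finite decomposition $\mu=\sum_jt_j\mu_j$ with all $t_j>0$ minimizes $\sum_jt_j\Phi(\mu_j)$. The minimum is at most $\Phi(\mu)$.

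Fix a component $\mu_j$ and a function $f$. For small $y$, let $Y\in\{\pm1\}$ satisfy $\mathbb E[Y|z]=yf(z)$. Observing $Y$ splits $\mu_j$ further. By minimality and (b),
$$\mathsf I(z;Y)\le2\sum_i\mathsf I(z_i;Y|z_{-i}).$$
A sign with mean $x$ has entropy $\log2-x^2/2+O(x^4)$. Dividing by $y^2/2$ and letting $y\to0$ gives, under $\mu_j$,
$$\mathrm{Var}f\le2\sum_i\mathbb E\,\mathrm{Var}(f|z_{-i})\le\tfrac12\mathcal E(f).\qquad∎$$

By Carathéodory's theorem and the measurable maximum theorem, the decomposition can be chosen measurably in $\mu$.

### C.2 Proof of Lemma 5.4

First, any $(p_1,p_2,p_3)\in[1/3,2/3]^3$ is the mean of three random bits with a prescribed parity. For even parity, let $s=(p_1+p_2+p_3)/2$. Put mass $1-s$ on $000$, and mass $s-p_i$ on the string whose only zero is at position $i$. These masses are nonnegative and give the right means. For odd parity, apply this to the numbers $1-p_i$ and complement all three bits.

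Draw $\sigma\in\{\pm1\}$ with mean $(\langle v,\mathbf p\rangle-b)/2\in[0,1/2)$. Each sign then has probability at least $1/4$.

For $l=0,\dots,L-1$ in turn, draw the three bits of weight $2^l$ with conditional means $p_r$. Choose their parity so that
$$\sum_{r\le3(l+1)}v_ru_r\equiv b+2\sigma\pmod{2^{l+1}}.$$
This is possible because the congruence already holds modulo $2^l$. At the end,
$$Y=2^{-L}\Big(b+2\sigma-\sum_{r\le3L}v_ru_r\Big)$$
is an integer. With $\bar Y=\sum_{r>3L}p_r$,
$$2^L(Y-\bar Y)=2(\sigma-\mathbb E\sigma)-\sum_{r\le3L}v_r(u_r-p_r).\tag7$$
The right side has absolute value at most $3+2(2^L-1)\le3\cdot2^L$.

So the nine numbers $p_r+(Y-\bar Y)/9$, for $r>3L$, lie in $[0,1]$ and have integer sum $Y$. Such a vector is a convex combination of $0/1$ vectors with sum $Y$, since those are the vertices of that slice of the cube. Draw the last nine bits from this combination. Then $\langle v,u\rangle=b+2\sigma$, and taking conditional expectations in (7) gives the stated means. ∎

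### C.3 Statistics under a regular posterior

Let $\mu$ be regular, and fix a set $\mathcal N$ of $n$ balanced coordinates. Put $p_i=\mathbb E_\mu z_i$ and $\chi_S=\prod_{i\in S}(z_i-p_i)$. Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. The next lemma iterates the variance inequality, as is common in higher-order concentration (Götze et al., 2019).

**Lemma C.1.** Let $b_k$ be the supremum of $\|g\|_\mu$ over all $g=\sum_{S\subseteq\mathcal N,|S|=k}c_S\chi_S$ with $|c_S|\le1$. Then $b_1\le\sqrt n$, and $b_k\le n^{3k/4}$ for all $k\ge0$.

*Proof.* Each $\partial_ig$ has the same form with degree $k-1$, so regularity gives $\mathrm{Var}\,g\le nb_{k-1}^2/2$. We have $b_0=1$, and $\mathbb Eg=0$ when $k=1$. This proves the bound on $b_1$.

For $k\ge2$, the identity $g=k^{-1}\sum_i(z_i-p_i)\partial_ig$ gives
$$|\mathbb Eg|\le\frac1k\sum_{i\in\mathcal N}|\mathrm{Cov}(z_i,\partial_ig)|\le\frac n4\sqrt{\frac n2}\,b_{k-2}.$$
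Thus $b_k^2\le nb_{k-1}^2/2+n^3b_{k-2}^2/32$, and the claim follows by induction. ∎

Let $\mathcal T$ be the set of ordered $m$-tuples of distinct elements of $\mathcal N$, and let $\mathbb E_\iota$ denote the uniform average over $\iota\in\mathcal T$. Let $\pi_\iota$ and $b_\iota$ be the law and the offset that Lemma 5.4 gives for the means $(p_{\iota_r})_r$. Let $\nu_\iota$ be the product law with these means. For $\ell:\mathcal T\times\{\pm1\}\to[-1,1]$, define
$$\psi_\iota(z)=\frac{\pi_\iota(z_\iota)}{\nu_\iota(z_\iota)},\qquad F_\ell(z)=\mathbb E_\iota\Big[\psi_\iota(z)\,\ell\Big(\iota,\frac{\langle v,z_\iota\rangle-b_\iota}2\Big)\Big],\qquad Z(z)=\mathbb E_\iota\psi_\iota(z).$$
Terms with $\psi_\iota(z)=0$ are read as zero. In every other term, the second argument of $\ell$ is $\pm1$.

**Lemma C.2.** Suppose $60m\le n^{1/4}$. Let $\bar\ell=\mathbb E_\iota\mathbb E_{\pi_\iota}\ell(\iota,\sigma)$ and $\mathrm{osc}(\ell)=\max_\iota|\ell(\iota,1)-\ell(\iota,-1)|$. Then
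$$\|F_\ell-\bar\ell\|_\mu\le\frac1{19},\qquad\mathcal E\Big(\frac{F_\ell}{\max\{1,Z\}}\Big)^{1/2}\le\frac{9\,\mathrm{osc}(\ell)}{2^{L+1}\sqrt n}+\frac{110m^3}n.$$

*Proof.* Expand each term of $F_\ell$ in the functions $\chi_S$, $S\subseteq\iota$, which form an orthogonal basis for $\nu_\iota$. This gives the pointwise identity $F_\ell=\sum_Sc_S\chi_S$, where
$$c_S=\mathbb E_\iota\Big[\mathbf 1\{S\subseteq\iota\}\,\frac{\mathbb E_{\pi_\iota}[\ell(\iota,\sigma)\chi_S]}{\prod_{i\in S}p_i(1-p_i)}\Big].$$
We have $|z_i-p_i|\le3p_i(1-p_i)$ and $\Pr(S\subseteq\iota)\le(m/n)^{|S|}$. Hence $|c_S|\le\alpha^{|S|}$ for $\alpha=3m/n$. Moreover, $c_\emptyset=\bar\ell$ and $\alpha n^{3/4}\le1/20$. Lemma C.1 now gives
$$\|F_\ell-\bar\ell\|_\mu\le\sum_{k\ge1}20^{-k}=1/19.$$

The linear coefficients are much smaller. By Lemma 5.4, $\mathbb E_{\pi_\iota}[\ell(\iota,\sigma)(u_r-p_{\iota_r})]$ vanishes for $r\le3L$. At each of the other nine positions it has absolute value at most $\mathrm{osc}(\ell)/(9\cdot2^L)$. Since $\Pr(\iota_r=i)=1/n$ and $p_i(1-p_i)\ge2/9$,
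$$|c_{\{i\}}|\le\frac{9\,\mathrm{osc}(\ell)}{2^{L+1}n}.$$

The map $\mathcal E^{1/2}$ is a seminorm, and on the degree $k$ part of $F_\ell$ it is at most $\sqrt n\,\alpha^kb_{k-1}$. By Lemma C.1, the degrees $k\ge2$ contribute at most $n\alpha^2+2n^2\alpha^3\le55m^3/n$. Therefore
$$\mathcal E(F_\ell)^{1/2}\le\frac{9\,\mathrm{osc}(\ell)}{2^{L+1}\sqrt n}+\frac{55m^3}n,\qquad\mathcal E(Z)^{1/2}\le\frac{55m^3}n,$$
where the second bound is the case $\ell\equiv1$.

Finally, on the convex cone $\{|F|\le Z\}$, the function $F/\max\{1,Z\}$ is Lipschitz with both partial derivatives bounded by $1$ in absolute value. So $|\partial_i(F_\ell/\max\{1,Z\})|\le|\partial_iF_\ell|+|\partial_iZ|$, and the claim follows. ∎

### C.4 Proof of Theorem 5.5

**Parameters.** Put $n=\lfloor(d-1)/2\rfloor$, $H_0=\lfloor H/2\rfloor$ and $\lambda=\log^3d/\sqrt d$. The assumption on $B$ says that $\lambda\le\zeta\le1$. Let
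$$\gamma=\min\Big\{1,\sqrt{\frac{\max\{\omega,\lambda\}}\zeta}\Big\},\qquad L=\Big\lceil\log_2\frac1\gamma\Big\rceil,\qquad\Delta=\zeta2^{-L-6},\qquad\rho=c_1\min\Big\{1,\frac\omega\lambda\Big\}.$$
Since $\gamma\ge d^{-1/4}$, we have $m=O(\log d)$. So $60m\le n^{1/4}$ once $d\ge d_0$.

Both $\Delta2^{-L}$ and $m^3/\sqrt n$ are at most $C\max\{\omega,\lambda\}$, and $\rho\max\{\omega,\lambda\}=c_1\omega$. A small absolute constant $c_1\le1$ therefore ensures
$$\rho\Big(9\Delta2^{-L}+\frac{110m^3}{\sqrt n}\Big)\le\frac{nH_0}{27\varepsilon\sqrt K}.\tag8$$

**The MDPs.** The hidden vector is $z=(z_h)_{h\le H_0}$, with $z_h\in\{0,1\}^{2n}$. Set $\theta_h^*=(1,\frac\zeta2z_h)$ for $h\le H_0$, and $\theta_h^*=e_1$ otherwise. All vectors are padded with zeros to dimension $d$. Then $\|\theta_h^*\|^2\le1+B^2/4\le B^2$.

The actions are $a=\pm1$. There are two absorbing states $s^+$ and $s^-$. The reward is $1$ at $s^+$ and $0$ elsewhere. The remaining states are triples $(\iota,b,t)$, where $\iota$ is an $m$-tuple of distinct elements of $[2n]$, $b\in\{0,\dots,\|v\|_1\}$ and $t\in[H_0]$.

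For $t>1$, the state $(\iota,b,t)$ moves to $(\iota,b,t-1)$. All deterministic transitions have feature $e_1$. The only other nonzero features are
$$\phi\big(s^\pm\,\big|\,(\iota,b,1),a\big)=\Big(\frac12\mp\frac{a\Delta b}2,\ \ \pm a\,2^{-L-6}\sum_rv_re_{\iota_r}\Big).$$
Thus, for $h\le H_0$,
$$P_h\big(s^+\,\big|\,(\iota,b,1),a\big)=\frac12+\frac{a\Delta}2\big(\langle v,z_{h,\iota}\rangle-b\big).$$

Since $\|v\|_1<12\cdot2^L$, both transition probabilities from $(\iota,b,1)$ lie in $[1/4,3/4]$ at every stage. By convexity, it suffices to check $\|\phi_V\|\le1$ for $V(s^\pm)\in\{0,1\}$. There $\|\phi_V\|^2$ is $0$, $1$, or at most $(3/4)^2+(1/4)^2$. So every $z$ gives a $B$-bounded linear mixture MDP, and all of them share one feature map.

**The adversary.** Draw $z$ uniformly. For now, suppose each report is drawn from the modified randomizer $\mathcal M'$ of Lemma D.3. The adversary maintains the posterior of $z$ given the transcript and some labels that it has drawn itself. Before each episode it takes three steps.

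1. It decomposes the posterior $\mu=\sum_jt_j\mu_j$ by Lemma 5.3(c), and draws the label $j$ with probability $t_j\mu_j(z)/\mu(z)$. Let $\mathcal H_k$ consist of the transcript and all labels so far. The posterior $\mu^k$ given $\mathcal H_k$ is then regular.
2. It calls a stage $h\le H_0$ *open* if at least $n$ coordinates of $z_h$ are balanced under $\mu^k$. For each open stage, it uses the first $n$ of them to define $\mathcal T_h$, $b_\iota$, $\psi_\iota$ and $Z_h$ as in Section C.3.
3. With probability $\rho$, it draws $h\in[H_0]$ uniformly. If $h$ is open, it starts the episode at $(\iota,b_\iota,h)$ with probability
$$\frac{\psi_\iota(z)}{|\mathcal T_h|\max\{1,Z_h(z)\}}\qquad(\iota\in\mathcal T_h).$$
In all remaining cases it starts the episode at $s^-$.

An episode started at $(\iota,b_\iota,h)$ has a single random transition, at stage $h$. It reaches $s^+$ with probability $\frac12+a\Delta\sigma$, where $\sigma=(\langle v,z_{h,\iota}\rangle-b_\iota)/2\in\{\pm1\}$. Given $\mathcal H_k$, the current request is independent of $z$. We condition on both in the next two steps.

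**One report reveals little.** Let $g$ be any function of the trajectory with values in $[-1,1]$, and put $f(z)=\mathbb E[g|z]$. Let $g_0$ be the mean of $g$ from the start $s^-$. Let $g_h(\iota,\sigma)$ be its mean from the start $(\iota,b_\iota,h)$ when the sign is $\sigma$. Neither has any further dependence on $z$.

Put $\ell_h=(g_h-g_0)/2$. The trajectory laws for the two signs are at total variation distance at most $2\Delta$, so $\mathrm{osc}(\ell_h)\le2\Delta$. Moreover,
$$f=g_0+\frac{2\rho}{H_0}\sum_{h\text{ open}}\frac{F_{\ell_h}}{\max\{1,Z_h\}}.$$
The summands depend on disjoint sets of coordinates. Lemma C.2 and (8) therefore give
$$\mathcal E(f)\le\frac{4\rho^2}{nH_0}\Big(9\Delta2^{-L}+\frac{110m^3}{\sqrt n}\Big)^2\le\frac{nH_0}{180\,\varepsilon^2K}.\tag9$$

By Lemma D.3, the report $Y$ has conditional density $1+(e^\varepsilon-1)f_y(z)\ge e^{-\varepsilon}$ at $y$, relative to a probability measure $Q_0$. Each $f_y$ is of the form just considered. Bounding KL divergence by $\chi^2$ divergence gives
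$$\mathsf I(z_i;Y|z_{-i})\le e^\varepsilon(e^\varepsilon-1)^2\int\mathbb E\,\mathrm{Var}(f_y|z_{-i})\,dQ_0(y),$$
where $i$ ranges over all $2nH_0$ hidden bits. Since $\mathrm{Var}(f_y|z_{-i})\le(\partial_if_y)^2/4$ and $\varepsilon\le1$, inequality (9) yields
$$2\sum_i\mathsf I(z_i;Y|z_{-i})\le5\varepsilon^2\sup_y\mathcal E(f_y)\le\frac{nH_0}{36K}.$$

The potential $\Phi$ is zero at the uniform prior, and the labels do not increase its expectation. By Lemma 5.3(b), $\mathbb E\Phi(\mu^k)\le nH_0/36$ for all $k\le K$. A stage that is not open has more than $n$ unbalanced coordinates. By Lemma 5.3(a), the expected number of open stages is thus at least $H_0/2$ in every episode.

**Open stages cause regret.** Fix an open stage $h$. Let $\ell(\iota,\sigma)$ be the probability that the policy, started at $(\iota,b_\iota,h)$, plays $-\sigma$ at stage $h$. The law of the path up to that action does not depend on $\sigma$. Hence $\ell(\iota,1)+\ell(\iota,-1)=1$, and Lemma 5.4 gives $\bar\ell\ge1/4$.

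Since $0\le F_\ell\le Z_h$, we have $F_\ell/\max\{1,Z_h\}\ge F_\ell-|Z_h-1|$. Applying Lemma C.2 to $\ell$ and to the constant $1$,
$$\mathbb E_{\mu^k}\frac{F_\ell}{\max\{1,Z_h\}}\ge\frac14-\frac2{19}\ge\frac18.$$
The left side is the probability of a wrong action, given that stage $h$ is drawn. A wrong action costs $2\Delta(H-h)\ge\Delta H$. Each episode therefore has expected regret at least $\rho\Delta H/16$.

**The original randomizers.** Now let the reports come from $\mathcal M$, while the adversary continues to compute as though they came from $\mathcal M'$. This is well defined because all the likelihoods it uses are positive. By Lemma D.3, the two processes can be coupled to agree throughout, except with probability at most $2K\delta\le1/64$.

In both processes, the expected regret of episode $k$ given $z$, $\mathcal H_k$ and the request is the same function, with values in $[0,2\rho\Delta H]$. So each real episode has expected regret at least $\rho\Delta H/32$. Some value of $z$ therefore has
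$$\mathbb E\,\mathrm{Regret}(K)\ge\rho\Delta T/32\ge c\,\rho\zeta\gamma T.$$

If $\omega\ge\lambda$, then $\rho\zeta\gamma=c_1\min\{\zeta,\sqrt{\zeta\omega}\}$. If $\omega<\lambda$, then
$$\rho\zeta\gamma=c_1\omega\sqrt{\zeta/\lambda}=c_1\omega\sqrt B/\log^{3/2}d.$$
Substituting $\zeta$ and $\omega$ gives the three terms of the theorem. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1.** If $O\sim\mathsf Q(t,u,v)$, then $\mathbb E[RO]=t\,uv^\top$. Moreover, $3\sqrt d/\varepsilon\le R\le3\sqrt{3d}/\varepsilon$.

*Proof.* By invariance of Haar measure, we may take $u=v=e_1$. Changing the sign of a row or column other than the first shows that
$$\mathbb E_{\rm Haar}[O\,\mathrm{sign}(O_{11})]=\mathbb E_{\rm Haar}|O_{11}|\,e_1e_1^\top.$$
Together with $\mathbb E_{\rm Haar}O=0$, this gives the mean. Under Haar measure, $\mathbb EO_{11}^2=1/d$ and $\mathbb EO_{11}^4\le3/d^2$. Hölder's inequality then gives $(3d)^{-1/2}\le\mathbb E|O_{11}|\le d^{-1/2}$. ∎

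**Lemma D.2** (Lieb and Thirring, 1976). For positive semidefinite matrices $M,N$ and an integer $p\ge1$,
$$\operatorname{tr}(M^{1/2}NM^{1/2})^p\le\operatorname{tr}(M^pN^p).$$

The last lemma is a version of the standard reduction from approximate to pure local privacy (Bun et al., 2018).

**Lemma D.3.** For every $(\varepsilon,\delta)$-LDP randomizer $\mathcal M$ there are a probability measure $Q_0$ and a randomizer $\mathcal M'$ such that, for every $\tau$:

- $\mathcal M'(\cdot|\tau)$ has a density in $[e^{-\varepsilon},e^\varepsilon]$ relative to $Q_0$;
- $\mathcal M'(\cdot|\tau)$ is within total variation distance $2\delta$ of $\mathcal M(\cdot|\tau)$.

*Proof.* Fix a trajectory $\tau_0$ and put $Q_0=\mathcal M(\cdot|\tau_0)$. Let $g$ be the density of the absolutely continuous part of $\mathcal M(\cdot|\tau)$ relative to $Q_0$. For real $t$, let $g_t$ be $g+t$ clipped to $[e^{-\varepsilon},e^\varepsilon]$.

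By privacy, $\int(g-e^\varepsilon)_+dQ_0$ plus the singular mass is at most $\delta$. Likewise, $\int(e^{-\varepsilon}-g)_+dQ_0\le\delta$. So $g_0Q_0$ is within $L^1$ distance $2\delta$ of $\mathcal M(\cdot|\tau)$.

By continuity, some $t$ has $\int g_t\,dQ_0=1$. Since $g_t-g_0$ has constant sign,
$$\int|g_t-g_0|\,dQ_0=\Big|1-\int g_0\,dQ_0\Big|\le2\delta.$$
Take $\mathcal M'(\cdot|\tau)=g_tQ_0$. Its $L^1$ distance from $\mathcal M(\cdot|\tau)$ is at most $4\delta$, so the total variation distance is at most $2\delta$. ∎
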